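# A square-root law, up to a logarithm, for the convergence domain of the damped Broyden method with bounded steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a constant damping factor $\eta$ on the convergence domain of Broyden's method is investigated for square and underdetermined nonlinear systems. The Jacobian is assumed to be Lipschitz continuous, bounded, and uniformly invertible on the row space of the initial matrix, and $h$ denotes the Kantorovich number of the starting point. With a bound on the step length, but without line search, restarts or Jacobian evaluations, the method converges whenever $1+h\le c\,\eta^{-1/2}$. Under a singular value condition, the constant $c$ is independent of the dimension. Conversely, for every small $\eta$ there is a planar system with uniformly bounded condition number and $h\le C(\eta^{-1}\log\eta^{-1})^{1/2}$ on which the method, started with the exact Jacobian, diverges to infinity. Thus, up to a logarithm, Broyden's method needs the square of the damping factor that suffices for Newton's method. Without the step bound, the method can fail for every $\eta\in(0,1)$ while $h$ stays bounded.

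**Keywords** Nonlinear underdetermined equations · Broyden's method · Damping · Global convergence · Worst-case complexity

**Mathematics Subject Classification** 49M15 · 65H10 · 90C53

## 1 Introduction

We study the solution of $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^m$ and $m\le n$, by Broyden's method [1] with a constant damping factor $\eta$:

$$
x_{k+1}=x_k-\eta B_k^\dagger F(x_k),\qquad B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^\top}{s_k^\top s_k}. \tag{1}
$$

Here $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. An iteration needs one function value and no derivatives. The quality of a starting point is measured by the Kantorovich number $h=\gamma\|F(x_0)\|/\sigma^2$, where $\gamma$ is a Lipschitz constant of $F'$ and $\sigma$ is a lower bound for its singular values.

For Newton's method, damping compensates for an arbitrarily poor start. The residual contracts by the factor $1-\eta+\eta^2h/2$, so that $\eta\le\min\{1,1/h\}$ is sufficient; see [15]. Vater and Borzì [16] use damping in (1) for the same purpose, with the training of neural networks in mind. However, their theorem only relaxes the condition $h<3/16$ to $h<1/4$, no matter how small $\eta$ is.

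Our aim is to determine how far damping can enlarge the convergence domain. We assume that $F'$ is Lipschitz continuous, and bounded and uniformly invertible on the row space of $B_0$. We prove three results.

- Suppose that directions longer than $2\|F(x_k)\|/\sigma$ are shortened to this length. Then every $\eta\le c/(1+h)^2$ gives convergence, with residuals close to $(1-\eta)^kF(x_0)$ (Theorem 1). The constant depends on a condition number and on numbers $r$ and $q<1$ such that $I-F'(x)B_0^\dagger$ has at most $r$ singular values above $q$. It does not otherwise depend on $m$ or $n$.
- The exponent $2$ is optimal. For every small $\eta$, the method can diverge in the plane with $h^2\le C\eta^{-1}\log\eta^{-1}$, although $B_0=F'(x_0)$, the matrices $B_k^{-1}$ are uniformly bounded, and no step is shortened (Theorem 2).
- The step bound cannot be omitted. Without it, the method can fail for every $\eta\in(0,1)$ on problems whose constants are independent of $\eta$ (Proposition 1).

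Most of the theory of Broyden's method is local or semi-local. This includes the classical results [2, 5], their extensions to underdetermined systems [12, 16, 17] and to Hilbert spaces [7], and the explicit rates in [10]. The recent results in [11] for a randomised method using Jacobian–vector products are also local.

Global convergence is known for linear systems and within Powell's hybrid method [14]. Closest to Theorem 1 are the results of Griewank [6] and of Li and Fukushima [9], who prove global and superlinear convergence for square systems by means of derivative-free line searches. These results are asymptotic and give no bound on the number of iterations. Jiang and Mokhtari [8] obtain global non-asymptotic rates for monotone equations, using a different update within an extragradient scheme. We know of no earlier result that gives a sufficient constant damping factor for Broyden's method for arbitrary $h$, or a corresponding necessary condition.

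Section 2 states our assumptions. In Sect. 3, we define the method and prove an estimate that replaces the bounded deterioration principle. Convergence is proved in Sect. 4 and divergence in Sect. 5. Section 6 gives an illustration from data fitting, and Sect. 7 concludes. Proposition 1 is proved in the Appendix.

## 2 Problem setting

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $F$ be continuously differentiable, let $F(x_0)\ne0$, and let $B_0\in\mathbb R^{m\times n}$ have full row rank. We do not require $B_0$ to be close to $F'(x_0)$.

Put $V=\mathcal R(B_0^\top)$. By induction, all steps in (1) and all rows of the matrices $B_k$ lie in $V$; compare [16, 17]. Our assumptions therefore concern the affine space $x_0+V$. For $\varepsilon\in(0,\frac12]$, let $\Omega_\varepsilon$ be the path component of $x_0$ in

$$
\{x\in x_0+V \mid \operatorname{dist}(F(x),[0,F(x_0)])\le4\varepsilon\|F(x_0)\|\},
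$$

where $[0,F(x_0)]$ is a line segment. This set lies in the level set $\|F(x)\|\le3\|F(x_0)\|$.

**Assumption 1** There are $\gamma,\sigma,M>0$ such that $\|B_0\|\le M$ and, for $x,x'\in\Omega_\varepsilon$ and $t\in V$,

$$
\|F'(x)-F'(x')\|\le\gamma\|x-x'\|,\qquad \sigma\|t\|\le\|F'(x)t\|\le M\|t\|.
$$

We set $\kappa=M/\sigma$ and $h=\gamma\|F(x_0)\|/\sigma^2$.

**Assumption 2** There are $q\in[0,1)$ and an integer $r\ge0$ such that, for every $x\in\Omega_\varepsilon$, the matrix $I-F'(x)B_0^\dagger$ has at most $r$ singular values larger than $q$.

Assumption 2 always holds with $r=m$ and $q=0$. Its only purpose is to allow bounds independent of the dimension. Similar conditions, with a cluster and a few outliers, are used for GMRES [3].

**Remark 1** Let $m=n$ and $\|F'(x)\|\le L$. Suppose that $t^\top F'(x)t\ge\mu\|t\|^2$ on a subspace of codimension $r$, which may depend on $x$, where $0<\mu\le L$. For $B_0=(L^2/\mu)I$, the matrix $I-F'(x)B_0^{-1}$ has norm at most $q=(1-\mu^2/L^2)^{1/2}$ on this subspace. Hence Assumption 2 holds. In particular, strongly monotone Lipschitz maps satisfy it with $r=0$.

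**Quadratic case** In Assumption 1, invertibility on $V$ cannot be replaced by surjectivity on $\mathbb R^n$. The gradient of $F(\xi_1,\xi_2)=\xi_2+\xi_1^2/2$ has norm at least $1$ everywhere. Yet for $x_0=(1,2)^\top$ and $B_0=F'(x_0)$ we have $F\ge\frac12$ on $x_0+V$, so no choice of step sizes leads to a root.

## 3 The damped Broyden method with bounded steps

We first record that (1) needs a safeguard, however strongly it is damped.

**Proposition 1** *There are constants $\gamma,\sigma,M$ with the following property. For every $\eta\in(0,1)$, there are a smooth $F:\mathbb R^3\to\mathbb R^3$ satisfying the inequalities of Assumption 1 on all of $\mathbb R^3$, and a point $x_0$ with $\|F(x_0)\|=2$, such that (1) with $B_0=F'(x_0)$ does not converge to a root.*

Write $F_k=F(x_k)$. Under Assumption 1, the Newton direction in $V$ has length at most $\|F_k\|/\sigma$. We allow the quasi-Newton direction to be twice as long. If $F_k\in\mathcal R(B_k)$, we set

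$$
x_{k+1}=x_k-\eta d_k,\qquad d_k=\alpha_kB_k^\dagger F_k,\qquad \alpha_k=\min\Big\{1,\frac{2\|F_k\|}{\sigma\|B_k^\dagger F_k\|}\Big\}. \tag{2}
$$

In the exceptional case $F_k\notin\mathcal R(B_k)$, we put $\alpha_k=0$ and take any $d_k\in V\cap\ker B_k$ of length $2\|F_k\|/\sigma$. The matrix $B_k$ is updated as in (1). In both cases,

$$
B_kd_k=\alpha_kF_k,\qquad \|d_k\|\le2\|F_k\|/\sigma,\quad\text{with equality if }\alpha_k<1. \tag{3}
$$

Every step is accepted, and one function value is computed per iteration.

The classical analysis compares $B_k$ with the Jacobian in the Frobenius norm [2]. Their distance can be of order $\sqrt m$. We compare $B_k$ instead with a low-rank modification of $B_0$, which is possible because $B_kd_k$ is parallel to the residual. The reading of such estimates as regret bounds is taken from [8], and the use of changing comparison matrices from online learning [18].

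**Lemma 1** *Let $\|B_0\|\le M$, let $t_0,\dots,t_{N-1}\in V$ be unit vectors, and let $g_0,\dots,g_{N-1}\in\mathbb R^m$. Put*

$$
B_{k+1}=B_k+(g_k-B_kt_k)t_k^\top,\qquad e_k=\|g_k-B_kt_k\|.
$$

*Split the indices into consecutive intervals $I_1,\dots,I_p$. For each $i$, let $Z_i\subseteq\mathbb R^m$ be a subspace. Let $J_i:V\to\mathbb R^m$ be linear with $\|J_i\|\le M$, and suppose that $I-J_iB_0^\dagger$ has at most $r$ singular values larger than $q<1$. For $k\in I_i$, set*

$$
\nu_k=\|g_k-J_it_k\|+\operatorname{dist}(B_kt_k,Z_i).
$$

*Then*

$$
\sum_{k<N}e_k^2\le\frac{320M^2}{(1-q)^3}\,p\sum_{i=1}^p(r+\dim Z_i)+\frac{20}{(1-q)^2}\sum_{k<N}\nu_k^2. \tag{4}
$$

*Proof* We regard the $B_k$ as maps on $V$, so that $B_0^\dagger$ is the inverse of $B_0$. Fix $i$ and let $G=I-J_iB_0^\dagger$. Let $Q$ be the orthogonal projector whose kernel is spanned by $Z_i$ and the right singular vectors of $G$ with singular values larger than $q$. Then $C=GQ$ vanishes on $Z_i$ and $\|C\|\le q$. Define

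$$
A_i=(I-C)^{-1}J_i.
$$

The map $A_i-B_0=(I-C)^{-1}(C-G)B_0$ has rank at most $r+\dim Z_i$. Since $\|A_i\|\le M/(1-q)$, we obtain

$$
a_i:=\|A_i-B_0\|_F\le\frac{2M}{1-q}\sqrt{r+\dim Z_i}. \tag{5}
$$

For $k\in I_i$, put $w=(B_k-A_i)t_k$. From $J_i-A_i=-CA_i$ we get

$$
g_k-A_it_k=Cw+(g_k-J_it_k)-CB_kt_k.
$$

Hence $\|g_k-A_it_k\|\le q\|w\|+\nu_k$, and therefore $e_k^2\le(2\|w\|+\nu_k)^2\le5(\|w\|^2+\nu_k^2)$. By convexity, $(q\|w\|+\nu_k)^2\le q\|w\|^2+\nu_k^2/(1-q)$. The update changes $B_k$ only in the direction $t_k$, so

$$
\begin{aligned}
\|B_k-A_i\|_F^2-\|B_{k+1}-A_i\|_F^2&=\|w\|^2-\|g_k-A_it_k\|^2\\
&\ge\frac{1-q}{5}e_k^2-\frac{2}{1-q}\nu_k^2 .
\end{aligned} \tag{6}
$$

Let $b_i$ be the value of $\|B_k-B_0\|_F$ after the updates in $I_i$, with $b_0=0$. Put $b=\max_ib_i$, $a=\sum_ia_i$ and $W=\frac2{1-q}\sum_{k<N}\nu_k^2$. Expanding the squares around $B_0$ shows that the left side of (6), summed over $I_i$, is at most $b_{i-1}^2-b_i^2+4ba_i$. Thus, for every $j\le p$,

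$$
b_j^2+\frac{1-q}5\sum_{k\in I_1\cup\dots\cup I_j}e_k^2\le4ab+W\le\frac{b^2}2+8a^2+W.
$$

Choosing $j$ with $b_j=b$ gives $b^2\le16a^2+2W$. Choosing $j=p$ then gives $\frac{1-q}5\sum_{k<N}e_k^2\le16a^2+2W$. The claim follows from (5) and the Cauchy–Schwarz inequality. □

## 4 Global convergence

The following theorem places no upper bound on the initial residual.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let Assumptions 1 and 2 hold for some $\varepsilon\in(0,\frac12]$, and let*

$$
0<\eta\le c\,\frac{\varepsilon^4(1-q)^5}{\kappa^4\,(r+1)\,(1+h)^2}. \tag{7}
$$

*Then the iterates (2) remain in $\Omega_\varepsilon$ and converge to a root of $F$. For all $k$,*

$$
\|F_k\|\le e^{\varepsilon-(1-\varepsilon)\eta k}\|F_0\|,\qquad \|F_k-(1-\eta)^kF_0\|\le3\varepsilon\|F_0\|. \tag{8}
$$

*Proof* Put

$$
t_k=\frac{s_k}{\|s_k\|},\quad g_k=\frac{y_k}{\|s_k\|},\quad e_k=\|g_k-B_kt_k\|,\quad u_k=\frac{4\eta e_k}\sigma,\quad \delta=\frac{\varepsilon(1-q)\sigma}{128}.
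$$

We prove by induction on $N$ that the polygon through $x_0,\dots,x_N$ lies in $\Omega_\varepsilon$, that $F_N\neq0$, and that

$$
\|F_{k+1}-(1-\eta)F_k\|\le u_k\|F_k\|\qquad(k<N), \tag{9}
$$

$$
U_k:=\sum_{j<k}u_j\le\varepsilon(1+\eta k)\qquad(k\le N). \tag{10}
$$

First we show that (9) and (10) imply (8) for $k\le N$. Let $\pi_k=\prod_{j<k}(1-\eta+u_j)$. By (9),

$$
\|F_k\|\le\pi_k\|F_0\|,\qquad \|F_k-(1-\eta)^kF_0\|\le(\pi_k-(1-\eta)^k)\|F_0\|.
$$

By (10), $\pi_k\le e^{\varepsilon-(1-\varepsilon)\eta k}\le e^{(1-\eta k)/2}$. Moreover, $(1-\eta)^k/\pi_k\ge1-U_k/(1-\eta)$. Since $(1+x)e^{(1-x)/2}\le2$ for $x\ge0$, and since we may assume $\eta\le\frac14$, we get $\pi_k-(1-\eta)^k\le2\varepsilon/(1-\eta)\le3\varepsilon$. This proves (8).

The case $N=0$ of the induction is trivial. Assume the assertion for $N-1$. For $k<N$, (3) and (8) give $\|s_k\|\le4\eta e^{-\eta k/2}\|F_0\|/\sigma$. If $c$ is small enough, it follows that

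$$
\sum_{k<N}\|s_k\|\le\frac{9\|F_0\|}\sigma,\qquad M\|s_k\|<\varepsilon\|F_0\|,\qquad\gamma\|s_k\|\le\frac\delta2. \tag{11}
$$

The residual $F_{N-1}$ is within $3\varepsilon\|F_0\|$ of $[0,F_0]$. Along any initial part of $[x_{N-1},x_N]$ contained in $\Omega_\varepsilon$, the residual changes by less than $\varepsilon\|F_0\|$. By continuity, the whole segment lies in $\Omega_\varepsilon$. Consequently,

$$
\sigma/2\le\sigma-\gamma\|s_k\|\le\|g_k\|\le M\qquad(k<N).
$$

In particular, $\|y_k\|\le2\kappa\eta\|F_k\|<\|F_k\|$, so $F_N\ne0$.

If $\alpha_k<1$, then $\|B_kt_k\|=\alpha_k\sigma/2$ by (3), and hence $1-\alpha_k\le2e_k/\sigma$. This inequality is trivial if $\alpha_k=1$. In the identity

$$
F_{k+1}-(1-\eta)F_k=\eta(1-\alpha_k)F_k+(y_k-B_ks_k),
$$

each term on the right therefore has norm at most $2\eta e_k\|F_k\|/\sigma$. This proves (9).

To prove (10), we apply Lemma 1. Divide the steps successively into maximal intervals $I_i$ of total length at most $\delta/\gamma$. By (11), every interval except the last has total length at least $\delta/(2\gamma)$. Thus

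$$
p\le1+\frac{18\gamma\|F_0\|}{\sigma\delta}\le\frac{2304\,(1+h)}{\varepsilon(1-q)}. \tag{12}
$$

Let $J_i$ be the restriction to $V$ of the Jacobian at the first point of $I_i$. Then $\|g_k-J_it_k\|\le\delta$ for $k\in I_i$.

The unit vector $F_k/\|F_k\|$ changes by at most $4\kappa\eta$ per step. Let $Z_i$ be spanned by the first residual in $I_i$ and every $\lceil\delta/(4\kappa M\eta)\rceil$-th subsequent one. Then

$$
\dim Z_i\le1+4\kappa M\eta|I_i|/\delta,
$$

and $F_k/\|F_k\|$ is within $\delta/M$ of $Z_i$ for $k\in I_i$. The vector $B_kt_k$ is a multiple of $F_k$ and has norm at most $M+e_k$. Hence

$$
\nu_k^2\le(2\delta+\delta e_k/M)^2\le8\delta^2+2(\delta/M)^2e_k^2.
$$

We insert this in (4). Since $40\delta^2/(M^2(1-q)^2)\le\frac12$, the terms $e_k^2$ can be absorbed on the left, and

$$
\sum_{k<N}e_k^2\le\frac{640M^2}{(1-q)^3}\Big(p^2(r+1)+\frac{4p\kappa M\eta}{\delta}N\Big)+\frac{\varepsilon^2\sigma^2}{32}N.
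$$

By (7) and (12), the first summand is at most an absolute multiple of $c\,\varepsilon^2\sigma^2(1/\eta+N)$. For small $c$, we conclude that

$$
\sum_{k<N}e_k^2\le\frac{\varepsilon^2\sigma^2}{16}\Big(N+\frac2\eta\Big).
$$

Together with $u_k\le\eta\big(\varepsilon/2+8e_k^2/(\varepsilon\sigma^2)\big)$, this gives $U_N\le\varepsilon(1+\eta N)$ and completes the induction.

By (11) the iterates converge, and by (8) their limit is a root. □

We have not tried to optimise $c$ or the powers of $\varepsilon$, $\kappa$ and $1-q$. The next result shows that strong damping reaches every starting point that is joined to a root by a regular Newton path in $x_0+V$.

**Corollary 1** *Let $F'$ be locally Lipschitz continuous. Let $\xi:[0,1]\to x_0+V$ be continuous, with $\xi(0)=x_0$ and $F(\xi(s))=(1-s)F(x_0)$. Suppose that the singular values of $F'(\xi(s))|_V$ exceed $\sigma>0$ for all $s$. Then the iterates (2) converge to $\xi(1)$ for all sufficiently small $\eta$.*

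*Proof* The restriction of $F$ to $x_0+V$ is injective on the compact path and is a local diffeomorphism at each of its points. It therefore maps a neighbourhood of the path diffeomorphically onto a neighbourhood of $[0,F(x_0)]$. For small $\varepsilon$, the set $\Omega_\varepsilon$ is the compact preimage, under this diffeomorphism, of the $4\varepsilon\|F(x_0)\|$-neighbourhood of the segment. It then satisfies Assumption 1 and contains no root other than $\xi(1)$. Apply Theorem 1 with $r=m$ and $q=0$. □

**Remark 2** The role of Assumption 2 is seen from the standard cyclic shift example for Krylov methods. Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors, $S$ the cyclic shift, and $F(x)=x-\beta Sx-\mathbf e_1$ with $\beta>1$. Take $x_0=0$ and $B_0=I$. By induction, $x_k\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$. Thus $u^\top F_k=-1$ for $k<m$, where $u=\sum_i\beta^{1-i}\mathbf e_i$, and so $\|F_k\|\ge(1-\beta^{-2})^{1/2}$. Hence there is no dimension-independent rate if $q>1$ is admitted. Taking $\beta=2$, $r=m$ and $q=0$ shows that the factor $r+1$ in (7) is necessary.

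## 5 Divergence beyond the square-root law

We now show that the dependence on $h$ in (7) is optimal up to a logarithm.

**Theorem 2** *There are positive absolute constants $\eta_0,\sigma,M,C$ with the following property. For every $\eta\in(0,\eta_0]$, there are $F:\mathbb R^2\to\mathbb R^2$ and $x_0$ such that the inequalities of Assumption 1 hold on all of $\mathbb R^2$, with*

$$
h\le C\sqrt{\eta^{-1}\log\eta^{-1}},
$$

*and the iteration (1) with $B_0=F'(x_0)$ satisfies $\|B_k^{-1}\|\le1/\sigma$ for all $k$ and $\|F(x_k)\|\to\infty$. In particular, (1) and (2) generate the same divergent sequence.*

As in the counterexamples [4, 13] for the BFGS method, we prescribe the iterates first and interpolate a function afterwards. The mechanism is the following. A slow oscillation of the search direction inflates $B_k$ transversally to the steps, until $\|B_k\|$ has order $\eta^{-1/2}$. A modulation of the step lengths, in resonance with this oscillation, then drives the residual outwards along a spiral.

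*Proof* We identify $\mathbb R^2$ with $\mathbb C$ and write $[z,w]=\operatorname{Im}(\bar zw)$ for the determinant with columns $z,w$.

**Step 1: Generating Broyden sequences.** Given small angles $\theta_k$, numbers $\lambda_k>0$, and $z_0,w_0\in\mathbb C$ with $[z_0,w_0]>0$, define

$$
\varrho_k=\frac{\lambda_{k+1}}{\lambda_k}+\frac\eta{\cos\theta_k},\qquad
z_{k+1}=\frac{z_k+\eta\tan\theta_k\,w_k}{\varrho_k},\qquad
w_{k+1}=\frac{w_k}{\cos\theta_k}-\tan\theta_k\,z_{k+1}. \tag{13}
$$

With $v_0=1$ and $x_0=0$, put

$$
v_{k+1}=e^{\mathrm i\theta_k}v_k,\quad x_{k+1}=x_k-\eta\lambda_kv_k,\quad F_k=\lambda_kz_k,\quad g_k=\frac{z_{k+1}}{\cos\theta_k}-\tan\theta_k\,w_k.
$$

Let $B_k$ be the real-linear map with $B_kv_k=z_k$ and $B_k(\mathrm iv_k)=w_k$. It is invertible, because $[z_{k+1},w_{k+1}]=[z_k,w_k]/(\varrho_k\cos\theta_k)$. Moreover, $B_k^{-1}F_k=\lambda_kv_k$.

By (13), $F_{k+1}-F_k=-\eta\lambda_kg_k$. The Broyden update of $B_k$ thus maps $v_k$ to $g_k$ and $\mathrm iv_k$ to $w_k$. It equals $B_{k+1}$, since

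$$
\cos\theta_k\,g_k+\sin\theta_k\,w_k=z_{k+1},\qquad\cos\theta_k\,w_k-\sin\theta_k\,g_k=w_{k+1}.
$$

Therefore $(x_k,B_k)$ is the sequence (1) for every function with $F(x_k)=F_k$. We shall prescribe $\theta_k$ and $\varrho_k$, which determines the $\lambda_k$ up to a common factor.

The indices are grouped into cells. Let $T(s)=\sin4\pi s$. At position $j=0,\dots,l-1$ of a cell of length $l$, we take $\theta_k=T(j/l)/l$. Over each cell, $\sum\theta_k=\sum\tan\theta_k=0$ by symmetry, and $\sum|\theta_k|\le1$. Hence $|\arg v_k|\le\frac12$ for all $k$.

Put $K=\lfloor(8\eta)^{-1/2}\rfloor$. We use a small absolute constant $\delta$, fixed in Step 4, and take $\eta$ small in terms of $\delta$. The constants in $O$-terms are absolute and do not depend on $\delta$.

**Step 2: The spiral.** From an index $k_*$ on, to be chosen in Step 3, all cells have length $K$. We normalise $\lambda_{k_*}=1$ and set

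$$
L(s)=\exp\big(3\cos(2\pi s-\pi/4)\big),\qquad L_j=L(j/K),\qquad T_j=T(j/K),\qquad\varrho_k=\frac{L_{j+1}}{L_j\cos\theta_k}.
$$

We have $\eta K^2=\frac18+O(1/K)$. In the variables $(L_jz_k,\,w_k/K)$, one step of (13) is therefore multiplication by a real matrix of the form

$$
I+\frac1{K^2}\begin{pmatrix}-T_j^2/2&L_jT_j/8\\-T_j/L_j&T_j^2/2\end{pmatrix}+O(K^{-3}).
$$

By the choice of $\varrho_k$, its determinant is exactly $1$. The product over a cell is

$$
I+\frac1K\mathcal A+O(K^{-2}),\qquad\mathcal A=\begin{pmatrix}-1/4&P/8\\-P&1/4\end{pmatrix},
$$

where

$$
P=\int_0^1LT\,ds=\int_0^1\frac TL\,ds=\frac1{2\pi}\int_0^{2\pi}e^{3\cos a}\cos2a\,da=\sum_{j\ge0}\frac{(3/2)^{2j+2}}{j!\,(j+2)!}>1 .
$$

The eigenvalues of $\mathcal A$ are $\pm\mathrm i\beta$, with $\beta=(P^2/8-1/16)^{1/2}>0$. For large $K$, the cell matrix thus has non-real eigenvalues. Since it is real with determinant $1$, they equal $e^{\pm\mathrm i\psi}$, where $\psi=\beta/K+O(K^{-2})$ is real. An eigenvector for $e^{\mathrm i\psi}$ is $(L_0,\omega)$, with

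$$
\omega=L_0(2+8\mathrm i\beta)/P+O(1/K).
$$

Both $|\omega|$ and $\operatorname{Im}\omega$ lie between positive absolute constants.

Next, $\lambda_{k+1}/\lambda_k=(L_{j+1}/L_j-\eta)/\cos\theta_k$. Over each cell, $\lambda_k$ is multiplied by the same factor $e^\chi$, where

$$
\chi=\frac1{4K}-\eta K+O(K^{-2})=\frac1{8K}+O(K^{-2})>0.
$$

Put $b=\psi/\chi=O(1)$. Suppose that

$$
z_{k_*}=1,\qquad w_{k_*}=K\omega. \tag{14}
$$

For $k=k_*+pK+j$ with $0\le j\le K$, put $s=e^{p\chi}$. Then, uniformly in $p$,

$$
\begin{aligned}
z_k&=s^{\mathrm ib}\big(L_0/L_j+O(1/K)\big),& w_k&=Ks^{\mathrm ib}\big(\omega+O(1/K)\big),\\
F_k&=s^{1+\mathrm ib}\big(1+O(1/K)\big),& g_k&=s^{\mathrm ib}\big(L_0/L_j-T_j\omega+O(1/K)\big).
\end{aligned} \tag{15}
$$

In particular, $|F_k|\to\infty$.

**Step 3: Reaching the spiral from a bounded matrix.** For $k<k_*$, take $\varrho_k=1$. Start provisionally with $z_0=1$ and $w_0=\delta^{-2}\omega$. A cell that begins with the values $(z,w)$ is given the length

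$$
l=\max\{l_0,\lceil\delta|w|\rceil\},\qquad l_0=\big\lceil\delta K/\sqrt{\log K}\,\big\rceil.
$$

Let $k_*$ be the first cell boundary at which $|w|\ge K|\omega|$.

Consider a cell with $|z|\le2$ and $1\le|w|<K|\omega|$. Over this cell, $\sum|\tan\theta_k|\le2$ and

$$
\mu:=\sum\Big(\frac1{\cos\theta_k}-1\Big)=\frac{1+O(l^{-2})}{4l}.
$$

Induction in (13) gives $|z_k|\le3$ and $|w_k|\le8|w|$, together with

$$
|z_k-z|\le16\eta|w|,\qquad|w_k-w|\le6+8\mu|w|. \tag{16}
$$

We sum (13) over the cell and use $\sum\tan\theta_k=0$, (16), $|w|/l\le1/\delta$ and $\eta l=O(1/l_0)$. The values at the end of the cell are

$$
z^+=z+O(\eta/\delta),\qquad w^+=w\Big(1+\mu+O\Big(\frac\mu{|w|}+\frac\mu{l_0}\Big)\Big). \tag{17}
$$

For small $\delta$, and as long as $|z|\le2$, each cell therefore multiplies $|w|$ by a factor between $1+\mu/2$ and $1+2\mu$. Summing over cells gives

$$
\sum\mu=O(\log K),\qquad\sum\mu/|w|=O(\delta^2).
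$$

By (17), the argument of $w$ changes in total by $O(\delta^2+l_0^{-1}\log K)=O(\delta^2)$.

The cells of length $l_0$ contain $O(l_0^2\log K)=O(\delta^2K^2)$ steps. Any other cell has $l\le2\delta|w|$, and hence $l=O(\delta^2(|w^+|^2-|w|^2))$. These cells also contain $O(\delta^2K^2)$ steps in total. There are thus $O(\delta^2K^2/l_0)$ cells, and by (17) the value $z$ changes by $O(1/l_0)$ altogether. So the condition $|z|\le2$ is never violated, and

$$
\eta k_*=O(\delta^2),\qquad z_{k_*}=1+O(\delta^2),\qquad w_{k_*}=K(\omega+O(\delta^2)).
$$

A real-linear map $I+O(\delta^2)$ sends this pair to $(1,K\omega)$. We apply it to all $z_k,w_k$ with $k\le k_*$. This preserves (13), whose coefficients are real, and achieves (14). Since $\lambda_k=1+O(\eta k_*)$, we have for $k<k_*$

$$
z_k,\,F_k=1+O(\delta^2),\qquad\frac{w_k}{|w_k|}=\frac\omega{|\omega|}+O(\delta^2),\qquad g_k=1+\tau_k\omega+O(\delta), \tag{18}
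$$

with real $\tau_k=O(1/\delta)$. Also, $\delta^2w_0=\omega+O(\delta^2)$.

In both phases, $|w_k|=O(l/\delta)$ in a cell of length $l$, and $z_k$ and $w_k$ change by $O(1/(\delta l))$ per step. Within a cell, $\theta_k$ changes by $O(l^{-2})$ per step. It is zero at the first position and $O(l^{-2})$ at the last. Consequently,

$$
|g_k|=O(1/\delta),\qquad|g_{k+1}-g_k|+|v_{k+1}-v_k|=O\big(1/(\delta l_0)\big)\qquad(k\ge0). \tag{19}
$$

**Step 4: Construction of $F$.** Choose a smooth real function $\ell$ that is constant near $0$ and equals $\log$ on $[\frac12,\infty)$. Define

$$
\Sigma(y)=y\,e^{\mathrm ib\ell(|y|)}.
$$

This is an area-preserving diffeomorphism, whose inverse is obtained by replacing $b$ with $-b$. Both maps have bounded first derivatives, and their second derivatives are $O(1/(1+|y|))$. For real $s\ge1$, we have $\Sigma(s)=s^{1+\mathrm ib}$ and $\Sigma'(s)=s^{\mathrm ib}\Sigma'(1)$.

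Put $Y_k=\Sigma^{-1}(F_k)$, $u=\Sigma'(Y_0)^{-1}w_0$ and $D=\Sigma'(1)^{-1}$. Then $\delta^2u=D\omega+O(\delta^2)$. Let $D_k$ be the mean of $(\Sigma^{-1})'$ over $[F_k,F_{k+1}]$, so that

$$
Y_{k+1}-Y_k=-\eta\lambda_kD_kg_k.
$$

We have $D_k=D+O(\delta^2)$ for $k<k_*$, and $D_k=Ds^{-\mathrm ib}+O(1/K)$ afterwards. Since $\det D=1$, (15) and (18) yield

$$
\delta^2[D_kg_k,u]=\begin{cases}\operatorname{Im}\omega+O(\delta),&k<k_*,\\(L_0/L_j)\operatorname{Im}\omega+O(\delta),&k\ge k_*.\end{cases}
$$

We now fix $\delta$ so small that these numbers have a positive absolute lower bound. Below, $c'$ and $C'$ denote positive absolute constants.

The nodes $\xi_k=\operatorname{Re}x_k$ decrease from $0$ to $-\infty$, with gaps $\eta\lambda_k\operatorname{Re}v_k\ge c'\eta$. At these nodes we prescribe the values $\Gamma(\xi_k)=Y_k-(\operatorname{Im}x_k)u$. Their divided differences are

$$
a_k=\frac{D_kg_k-(\operatorname{Im}v_k)u}{\operatorname{Re}v_k}.
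$$

Set also $a_{-1}=\Sigma'(Y_0)^{-1}z_0$, and note that $g_0=z_0$. Since $|F_{k+1}-F_k|\le C'\eta|F_k|$, we have $\|D_{k+1}-D_k\|\le C'\eta$. With (19), this gives

$$
|a_k|\le C',\qquad[a_k,u]\ge c',\qquad|a_k-a_{k-1}|\le C'/l_0\qquad(k\ge0).
$$

Let $\Gamma$ be the piecewise cubic Hermite interpolant with slopes $\Gamma'(\xi_k)=a_{k-1}$, extended affinely to $\xi>0$. On $[\xi_{k+1},\xi_k]$,

$$
|\Gamma'-a_k|\le|a_k-a_{k-1}|,\qquad|\Gamma''|\le\frac{4|a_k-a_{k-1}|}{\xi_k-\xi_{k+1}}\le\frac{C'}{\eta l_0}.
$$

Finally, define

$$
F(x)=\Sigma\big(\Gamma(\operatorname{Re}x)+(\operatorname{Im}x)\,u\big).
$$

Then $F(x_k)=F_k$, and $F'(x_0)$ has the columns $z_0,w_0$, so that $F'(x_0)=B_0$.

The Jacobian of the inner map is bounded, and its determinant $[\Gamma',u]$ is at least $c'/2$ for small $\eta$. Hence all singular values of $F'$ lie in an absolute interval $[\sigma,M]$ with $\sigma>0$. The Lipschitz constant of $F'$ is at most a constant times $1/(\eta l_0)$, which has order $(\eta^{-1}\log\eta^{-1})^{1/2}$. Since $|F_0|\le2$, the bound on $h$ follows.

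By (15) and (18), $\|B_k^{-1}\|\le(|z_k|+|w_k|)/[z_k,w_k]\le C'$. Decreasing $\sigma$ if necessary completes the proof. □

The example extends to all $n\ge m\ge2$ by adding trivial equations $x_i=0$ and unused variables. Assumption 2 then holds with $r=2$ and $q=0$. For small $\eta$, Newton's method with the same damping converges on this example, because $\eta h\to0$.

**Corollary 2** *Fix $n\ge m\ge2$, a sufficiently large $\kappa$, $r\ge2$ and $q\in[0,1)$. Consider all problems that satisfy Assumptions 1 and 2 with these values, with $\varepsilon=\frac12$, and with Kantorovich number at most $h$, where $h\ge2$. There are positive constants $c_1,c_2,C_1,C_2$, depending only on $\kappa,r,q$, such that the following holds for method (2).*

1. *With $\eta=c_1h^{-2}$, the method converges on all these problems and halves the initial residual within $C_1h^2$ steps.*
2. *If $\eta\le\eta_0$ and the method converges on all these problems, then $\eta\le C_2h^{-2}\log h$. On each problem it then needs at least $c_2h^2/\log h$ steps to halve the residual.*

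*Proof* The first claim follows from Theorem 1. If $\eta>C_2h^{-2}\log h$ with $C_2$ large, then $\log\eta^{-1}\le2\log h$, and the example of Theorem 2 belongs to the class. The last claim follows because each step changes the residual by at most $2\kappa\eta\|F_k\|$ as long as it remains in $\Omega_{1/2}$, and because the polygon of iterates cannot leave $\Omega_{1/2}$ before the residual has changed by $2\|F_0\|$. □

## 6 Application to a data fitting problem

We illustrate Theorem 1 with the shallow networks of [16, Corollary 2]. Let the inputs $\xi^1,\dots,\xi^m$ be the linearly independent rows of a matrix $\Xi$. For fixed output weights $v\ne0$, let

$$
F(x)_\ell=\sum_iv_i\,\phi(w_i^\top\xi^\ell)-\zeta^\ell,\qquad x=(w_i)_i.
$$

Assume $0<a\le\phi'\le b$ and $|\phi''|\le b'$. The result in [16] needs no upper bound on $\phi'$, but it requires a small initial residual. We take for $B_0$ the Jacobian of a linear network, that is, $B_0x=b\,\Xi\sum_iv_iw_i$.

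**Corollary 3** *Let $\sigma=a\|v\|\sigma_{\min}(\Xi)$. For every width, all labels and every starting point, method (2) converges to interpolating weights if (7) holds with $\varepsilon=\frac12$ and*

$$
r=0,\qquad q=1-\frac ab,\qquad\kappa=\frac{b\|\Xi\|}{a\,\sigma_{\min}(\Xi)},\qquad\gamma=b'\|v\|\|\Xi\|^2.
$$

*Proof* We have $B_0^\dagger y=\big(v_i\Xi^\dagger y/(b\|v\|^2)\big)_i$. Hence $F'(x)B_0^\dagger$ is diagonal, with entries

$$
\frac{1}{b\|v\|^2}\sum_iv_i^2\phi'(w_i^\top\xi^\ell)\in[a/b,1].
$$

This gives Assumption 2. Since $F'(x)t=F'(x)B_0^\dagger B_0t$ for $t\in V$, it also gives the bounds $\sigma$ and $M=b\|v\|\|\Xi\|$. For $t=(t_i)_i$, the $\ell$-th entry of $(F'(x)-F'(x'))t$ has modulus at most

$$
b'\|\Xi\|\,\|x-x'\|\,\|v\|\Big(\sum_i(t_i^\top\xi^\ell)^2\Big)^{1/2}.
$$

Summing the squares gives the Lipschitz constant, and Theorem 1 applies. □

## 7 Conclusion

With a bound on the step length, constant damping makes Broyden's method globally convergent for systems whose Lipschitz Jacobian is bounded and uniformly invertible on the initial row space. For fixed, sufficiently large conditioning, the largest Kantorovich number for which convergence is guaranteed lies between constant multiples of $\eta^{-1/2}$ and $(\eta^{-1}\log\eta^{-1})^{1/2}$ as $\eta\to0$. For Newton's method it is at least $\eta^{-1}$. Among small constant damping factors, replacing Jacobians by Broyden updates therefore raises the worst-case number of steps needed to halve the residual from $O(h)$ to $h^2$, up to a logarithm. We have not closed this logarithmic gap.

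## A Proof of Proposition 1

Write $x=(\xi,y)\in\mathbb R\times\mathbb R^2$ with $y=(y^{(1)},y^{(2)})$, and let $x_0=(2,0,0)$. Let $R(\psi)$ be the rotation by $\psi$, and define

$$
F^0(x)=\big(\xi,\;R(\psi(\|x-x_0\|))\,y\big),
$$

where $\psi$ is smooth, vanishes near $0$, and equals $\pi$ on $[1,\infty)$. This map has Jacobian determinant $1$ and is linear outside a ball. It therefore satisfies Assumption 1 globally. So do all sufficiently $C^2$-small perturbations, with common constants. For $\xi\le1$ we have $F^0(x)=(\xi,-y)$.

Let $\xi_k=2(1-\eta)^k$ and choose $j$ with $\xi_{j-1}\le1$. Let $\chi$ be smooth, with $\chi=0$ for $\xi\ge\xi_{j-1}$ and $\chi=1$ for $\xi\le\xi_j$. Consider

$$
F=F^0+(0,a\chi(\xi),0),\qquad0<a\le a_0,
$$

where $a_0$ is so small that the common constants apply.

Starting from $B_0=F'(x_0)=I$, iteration (1) gives $x_k=(\xi_k,0,0)$ for $k\le j$. As long as the matrices are invertible, their first and third rows remain unchanged, and $x_k$ has first coordinate $\xi_k$ and third coordinate $0$.

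For $k\ge j$, the second component of $F$ at the iterates is $a-y^{(1)}$. The error in the second row of $B_k$ has the form $\nu_k(-u_{k-1},1,0)$, where initially

$$
\nu_j=2,\qquad u_{j-1}=\frac{a}{2(\xi_{j-1}-\xi_j)}>0.
$$

In particular, $\det B_k=\nu_k-1$. Put $\omega_k=(a-y_k^{(1)})/\xi_k$. The direction is $B_k^{-1}F_k=\xi_k(1,u_k,0)$, and the update projects the error row onto the orthogonal complement of this direction. Hence

$$
u_k=\frac{\nu_ku_{k-1}+\omega_k}{\nu_k-1},\qquad\omega_{k+1}=\frac{\omega_k+\eta u_k}{1-\eta},\qquad\nu_{k+1}=\nu_k\frac{1+u_{k-1}u_k}{1+u_k^2}.
$$

While $1<\nu_k\le2$, we have $\omega_k>0$, $u_k\ge2u_{k-1}$ and $\nu_{k+1}\le\nu_k(1+u_k^2/2)/(1+u_k^2)$. Thus, for $a=a_0$, there is a first index $N$ with $\nu_N\le1$.

The set of parameters $a$ for which $\nu_j,\dots,\nu_N>1$ is open. It contains all small $a>0$, because these numbers tend to $2$ as $a\to0$. Take the smallest positive $a$ outside this set, and the first $k>j$ with $\nu_k\le1$. By continuity from the left in $a$, we have $\nu_k=1$.

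The second column of $B_k$ is then zero. By induction in (1), it stays zero and all later steps have second coordinate zero. Thus $y^{(1)}$ remains at the negative value $-\eta\sum_{i=j}^{k-1}\xi_iu_i$, whereas the only root of $F$ is $(0,a,0)$. □
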